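# A SOUL THEOREM FOR SELF-CONCORDANT FUNCTIONS WITH A MINIMUM

Claude

*Autonomous unpublished manuscript*

**Introduction.** Udrişte's analysis of the logarithmic barrier method on a Riemannian manifold [11, §2] uses the Hessian $H$ of the barrier as a second metric. It takes $H>0$ to follow from self-concordance and the boundedness of the feasible set. This is correct in Euclidean space. On a manifold, however, a bounded totally convex set may contain complete geodesics, and the barrier $-\ln(1-y^2)$ on the flat cylinder $(-1,1)\times S^1$ is everywhere degenerate. We ask: *how can a self-concordant barrier degenerate, and what then replaces the center and the central path?*

The answer has the form of the soul theorem, but needs no curvature hypothesis. Consider a smooth self-concordant function, with closed sublevel sets, on a convex domain of a complete manifold. If it attains its minimum, then its Hessian has constant rank, and $\ker H$ is the horizontal distribution of a Riemannian submersion onto the set of minimum points. Self-concordance is required only along geodesics.

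§**1** proves this theorem.

§**2** describes the holonomy of the submersion, proves a converse, and derives consequences for the curvature.

§**3** treats bounded domains and convex programs. There $H>0$ holds exactly when the domain is contractible, and the sets of $\mu$-centers form a parallel family of isometric compact manifolds.

§**4** shows that every Euclidean vector bundle with a metric connection over a compact manifold occurs. It also shows that the theorem fails if there is no minimum, or if the exponent $3/2$ in the definition of self-concordance is lowered.

The Euclidean model is the fact that $\ker H$ does not depend on the point (Nesterov and Nemirovskii [8, §2.1]). On manifolds, the one-dimensional estimates appear in [7] and [6, §3.2], and [6] obtains $H>0$ when the domain contains no complete geodesic. Hirai, Nieuwboer and Walter [6] also introduce a stronger notion, which bounds the whole tensor $\nabla H$. Under that condition $\ker H$ is parallel, whereas here it need not even be integrable. Curvature obstructions to barriers with a small parameter are given in [3].

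The geometric model is the theory of Cheeger and Gromoll [2], Sharafutdinov [10] and Perelman [9], which assumes nonnegative curvature. The idea of retracting by a gradient flow comes from [10]. Differentiable bundle structures over a minimum set without boundary are known for convex functions [4] and for Polyak–Łojasiewicz functions [1]. The constant rank and the Riemannian submersion are the new conclusions, and they fail for general convex functions (Example 4.3).

**1. The kernel of the Hessian.** Let $(M,g)$ be a complete connected $n$-dimensional Riemannian manifold, with Levi-Civita connection $\nabla$. All data are $C^\infty$. A *convex domain* is a nonempty open set $D\subset M$ in which any two points are joined by some geodesic segment lying in $D$.

A function $\phi:D\to\mathbb R$ is called *$k$-self-concordant*, $k>0$, if its sublevel sets are closed in $M$, its Hessian $H$ is positive semidefinite, and

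$$|(\nabla_vH)(v,v)|\le 2k\,H(v,v)^{3/2}\qquad\text{for all }v\in TD. \tag{1}$$

We put
$$\xi=\operatorname{grad}\phi,\qquad A=\nabla\xi,\qquad K_x=\ker A_x,\qquad V_x=\operatorname{im}A_x=K_x^\perp,$$
and write $\Psi_t$ for the flow of $-\xi$. Norms and gradients refer to $g$.

**1.1. Theorem.** *Let $\phi$ be a nonconstant $k$-self-concordant function on a convex domain $D$, and suppose that its set $S$ of minimum points is nonempty. Then:*

1) *$S$ is a complete connected totally geodesic submanifold without boundary, of some dimension $s<n$;*

2) *$\dim K_x=s$ for every $x\in D$;*

3) *$\pi=\lim_{t\to\infty}\Psi_t$ is a smooth Riemannian submersion $D\to S$ with horizontal distribution $K$, and $\phi$ is constant on horizontal curves;*

4) *each fibre is diffeomorphic to $\mathbb R^{n-s}$, and, for the induced metric, the restriction of $\phi$ to it has compact sublevel sets, has positive definite Hessian, and satisfies (1) with the same $k$.*

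The proof has three main steps. An intersection number gives constant rank near $S$. A Poisson bracket identity shows that the gradient flow preserves $K$ where the rank is constant. Finally, an argument with very fast geodesics prevents the rank from dropping along a fibre. The hypotheses of Theorem 1.1 are in force throughout this section.

**1.2. Lemma.** *Let $\gamma$ be the geodesic with initial vector $v\in T_xD$, let $I\ni0$ be the largest interval on which it stays in $D$, and let $u=\phi\circ\gamma$. If $v\in K_x$, then $I=\mathbb R$, $\dot\gamma\in K$, and $u$ is constant. If $v\notin K_x$, then $u''>0$ and $u\to\infty$ at both ends of $I$.*

**Proof.** Where $u''>0$, (1) says that $|((u'')^{-1/2})'|\le k$. Hence $u''$ is either identically zero or everywhere positive. With $a=u''(0)^{1/2}$ we obtain

$$\frac{a}{1+ka|t|}\le u''(t)^{1/2}\le\frac{a}{1-ka|t|}, \tag{2}$$

the upper bound being valid for $ka|t|<1$. At a finite end of $I$ we have $u\to\infty$, because the sublevel sets are closed in $M$.

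If $a=0$, then $u$ is affine, so $I=\mathbb R$. Being bounded below, $u$ is constant.

Let $a>0$ and $\sup I=\infty$. If $u'\le0$ on $[0,\infty)$, then
$$-u'(t)\ge\int_t^\infty u''\ge\frac{a}{k(1+kat)},$$
which forces $u\to-\infty$. Thus $u'$ becomes positive, and $u\to\infty$. The other end is treated in the same way. ∎

Let $b\in S$. In a small normal ball about $b$, the point $\exp_bv$ belongs to $S$ if and only if $\phi$ is constant on the segment leading to it, that is, if and only if $v\in K_b$. So $S$ is a submanifold with $T_bS=K_b$. It is closed in $M$, totally geodesic by Lemma 1.2, and connected by convexity. Since $\phi$ is nonconstant, its codimension $r=n-s$ is positive. This proves 1). By convexity, $S$ is also the critical set of $\phi$.

Let $\mathcal G$ be the set of pairs $(x,L)$, where $L\subset T_xD$ is an $r$-dimensional subspace on which $H$ is positive definite. It is an open subset of the Grassmann bundle.

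**1.3. Lemma.** *There is a locally constant function $\iota:\mathcal G\to\mathbb Z_2$ such that $\iota(b,V_b)=1$ for $b\in S$, and such that $\iota(x,L)=1$ implies $T_xD=K_x\oplus L$.*

**Proof.** Take $c>\phi(x)$ and $v\notin K_x$. By Lemma 1.2 and convexity, there is exactly one positive time $\tau_c(v)\in I$ at which $u=c$, and $u'>0$ at that time. Hence $\tau_c(v)$ depends smoothly on $(x,v,c)$. On the closed unit ball $B$ of $L$ define the continuous map
$$G(tv)=\exp_x\big(t\,\tau_c(v)\,v\big),\qquad |v|=1,\quad 0\le t\le1 .$$
It sends $\partial B$ into $\{\phi=c\}\subset D\setminus S$.

Let $\iota(x,L)$ be the mod 2 intersection number of $G$ with $S$, that is, the value on $G$ of the Thom class in $H^r(D,D\setminus S;\mathbb Z_2)$. By homotopy invariance it is independent of $c$ and locally constant on $\mathcal G$.

For $(b,V_b)$, the map $G$ is a reparametrization of $\exp_b$ on a star-shaped neighborhood of $0$ in $V_b$. The latter map meets $S$ only at $0$, and transversally. So $\iota(b,V_b)=1$.

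We always have $K_x\cap L=0$. If $K_x+L\ne T_xD$, choose $L'\supset L$ of dimension $r+1$ with $L'\cap K_x=0$. The same formula extends $G$ to the unit ball of $L'$ and sends its boundary sphere into $\{\phi=c\}$. The equatorial disc $B$ can be deformed onto a hemisphere with $\partial B$ fixed. Therefore $\iota(x,L)=0$. ∎

Let $W$ be the set of points $x$ such that $\iota(x,L)=1$ for some $L$. It is open and contains $S$, and $\dim K=s$ on $W$. In particular, $K$ and $V$ are smooth vector bundles over $W$.

**1.4. Lemma.** *If $\Psi_t(x)\in W$ for $0\le t\le T$, then $d\Psi_T$ maps $K_x$ isometrically onto $K_{\Psi_T(x)}$, and maps $V_x$ onto $V_{\Psi_T(x)}$.*

**Proof.** Identify $TD$ with $T^*D$ by $g$, and let $E=\frac12|v|^2$. We choose the sign of the Poisson bracket so that $\{\cdot,E\}$ is differentiation along the geodesic flow. Put $\phi_0=\phi$ and $\phi_{j+1}=\{\phi_j,E\}$. Then
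$$\phi_1=g(\xi,v),\qquad\phi_2=H(v,v),\qquad\phi_3=(\nabla_vH)(v,v).$$

Regard $K$ as a closed submanifold of $TW$. The function $\phi_2$ vanishes on $K$ together with its first derivatives. By (1), $\phi_3$ vanishes on $K$ together with its first and second derivatives. So does $\phi_4$, because the geodesic flow preserves $K$ by Lemma 1.2.

The bracket $\{\phi_0,\phi_1\}=|\xi|^2$ depends only on the base point, so $\{\phi_0,\{\phi_0,\phi_1\}\}=0$. By the Jacobi identity, $\{\cdot,E\}$ is a derivation of the bracket. Applying it three times gives
$$\sum_{i+j+l=3}\frac{3!}{i!\,j!\,l!}\,\{\phi_i,\{\phi_j,\phi_{l+1}\}\}=0 .$$
On $K$, every term containing $\phi_3$ or $\phi_4$ vanishes, as does every term with $i=2$. The term $(i,j,l)=(0,2,1)$ is identically zero. Only $(1,2,0)$ and $(1,1,1)$ remain, and they give
$$0=3\{\phi_1,\{\phi_2,\phi_1\}\}+6\{\phi_1,\{\phi_1,\phi_2\}\}=3\,Y^2\phi_2\quad\text{on }K,$$
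where $Y=\{\cdot,\phi_1\}$.

The integral curves of $Y$ satisfy $\dot x=\xi$ and $\nabla_tv=-Av$. Take one with $v(0)\in K$, and let $w(t)$ be the $V$-component of $v(t)$. Then $\phi_2=H(w,w)$ and $w(0)=0$, so
$$0=Y^2\phi_2=2H(\nabla_tw,\nabla_tw)\quad\text{at }t=0 .$$
Since $\nabla_tw(0)\in V$, it follows that $\nabla_tw(0)=0$. Thus $Y$ is tangent to $K$.

An integral curve of $Y$ starting in $K$ therefore remains in $K$ while it lies over $W$, and there $\nabla_tv=-Av=0$. Consequently $K$, and with it $V$, is parallel along the trajectories of $\xi$ in $W$. Finally, $J=d\Psi_t(J_0)$ solves $\nabla_tJ=-AJ$, where $A$ vanishes on $K$ and preserves $V$. The lemma follows. ∎

**1.5. Lemma.** *The limit $\pi=\lim_{t\to\infty}\Psi_t$ exists and is a smooth submersion $D\to S$, with $\ker d\pi=V$ near $S$. The flow is a deformation retraction of $D$ onto $S$. For each fibre $Z=\pi^{-1}(b)$, the sets $Z\cap\{\phi\le c\}$ are compact.*

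**Proof.** Both $\phi$ and $|\xi|$ are nonincreasing along the flow. As $M$ is complete and the sublevel sets are closed, $\Psi_t$ is defined for all $t\ge0$. It fixes $S$ and does not increase lengths, since $A\ge0$. So every trajectory stays in a compact subset of $D$, and small balls centered on $S$ are forward invariant.

Since $\int_0^\infty|\xi|^2dt<\infty$, a trajectory accumulates at a point of $S$. By the invariance of small balls it converges to that point. The same invariance shows that the flow extends continuously to $[0,\infty]\times D$, which gives the deformation retraction.

Fix a small ball $B$ about $b\in S$, with compact closure in $W$. Over $B$ we have $A\ge\delta>0$ on $V$. By Lemma 1.4, $d\Psi_t$ contracts $V$ by a factor at most $e^{-\delta t}$ and is isometric on $K$. The tensor $\Omega(U,U')=[U,U']^K$, defined for $U,U'\in V$, is invariant under the flow. Hence on $B$
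$$|\Omega(U,U')|=|\Omega(d\Psi_tU,d\Psi_tU')|\le Ce^{-2\delta t}|U||U'| .$$
Thus $\Omega=0$, and $V$ is integrable on $B$.

The flow shrinks the lengths of curves tangent to $V$ to zero, so $\pi$ is constant on the leaves in $B$. The leaves are transverse to $S$, and $\pi|_S$ is the identity. Near $b$, therefore, $\pi$ is the projection onto $S$ in a foliation chart. The identity $\pi=\pi\circ\Psi_T$, with $T$ large, now shows that $\pi$ is a smooth submersion near any point of $D$.

The compact set $Z\cap\partial B$ contains no critical point, so $|\xi|\ge\beta>0$ on it. A trajectory starting at $x\in Z\setminus B$ has $|\xi|\ge\beta$ until it reaches $\partial B$. Its length up to that time is at most $(\phi(x)-\min\phi)/\beta$. So $Z\cap\{\phi\le c\}$ is bounded, and it is closed in $M$. ∎

**1.6. Lemma.** *Let $\psi$ be a smooth function on a Riemannian manifold $Z$, with $Q=\{\psi\le c\}$ compact. Suppose that $\operatorname{Hess}\psi\ge0$ and (1) hold on $Q$, that $\operatorname{Hess}\psi>0$ on $\{\psi<c\}$, and that $d\psi\ne0$ on $\{\psi=c\}$. Then $\operatorname{Hess}\psi>0$ on $Q$.*

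**Proof.** Suppose that $\psi(x)=c$ and that $v$ is a unit vector in the kernel of the Hessian at $x$. We may assume $d\psi(v)\le0$. Put $\eta=\operatorname{grad}\psi(x)$ and $\beta=|\eta|^2>0$, and choose $a>0$ with $\operatorname{Hess}\psi(\eta,\eta)\le a^2$.

For $\lambda>0$, let $\gamma$ be the geodesic of $Z$ with initial vector $\lambda v-\eta$, and let $u=\psi\circ\gamma$. For every $\lambda$ we have $u'(0)\le-\beta$ and $u''(0)\le a^2$. Set
$$t_0=\min\left\{\frac1{2ka},\frac{\beta}{8a^2}\right\}.$$
The geodesic initially enters $\{\psi<c\}$. As long as it stays in $Q$ and $t\le t_0$, the estimate (2) gives $u''\le4a^2$, and hence $u'\le-\beta/2$. Since $Q$ is compact, $\gamma$ exists and stays in $Q$ on all of $[0,t_0]$.

Its endpoint lies in the compact set $\{\psi\le c-\beta t_0/2\}$. On this set $\operatorname{Hess}\psi\ge\delta g$, with $\delta>0$ independent of $\lambda$. Geodesics have constant speed, so
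$$\delta\,|\lambda v-\eta|^2\le u''(t_0)\le4a^2 .$$
This is false for large $\lambda$. ∎

**Proof of Theorem 1.1.** Fix a fibre $Z=\pi^{-1}(b)$ and put $\psi=\phi|_Z$. The field $\xi$ is tangent to $Z$. Hence $\operatorname{grad}\psi=\xi$ and $\operatorname{Hess}\psi=H|_{TZ}$. If $\mathrm{II}$ is the second fundamental form of $Z$, the third derivative of $\psi$ along a geodesic of $Z$ with velocity $v$ is
$$(\nabla_vH)(v,v)+2H(\mathrm{II}(v,v),v). \tag{3}$$

Let $c$ be the least value of $\psi$ at a point where $H|_{TZ}$ is degenerate, with $c=\infty$ if there is no such point. A finite $c$ is attained, by Lemma 1.5. Moreover $c>\phi(b)$, because $b$ is the only minimum point in $Z$ and $T_bZ=V_b$.

The set $Z_c=\{\psi<c\}$ is connected, since the flow joins each of its points to $b$ within it. By Lemma 1.3, $\iota(x,T_xZ)=1$ on $Z_c$, so $Z_c\subset W$. Along a trajectory in $Z_c$ the flow preserves both $TZ$ and, by Lemma 1.4, $V$. These bundles agree near $b$. Hence $TZ=V$ on $Z_c$.

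It follows that $\mathrm{II}$ takes its values in $K$ on $Z_c$, and the last term of (3) vanishes. Thus $\psi$ satisfies (1) on $Z_c$. If $c$ were finite, it would be a regular value of $\psi$, and (1) would hold on $\{\psi\le c\}$ by continuity. Lemma 1.6 would then contradict the definition of $c$.

So $c=\infty$ for every fibre. Therefore $W=D$ and $\ker d\pi=V$ everywhere, which proves 2). It also proves 4): a proper function, bounded below, whose only critical point is a nondegenerate minimum, can live only on a manifold diffeomorphic to Euclidean space.

For $v\in K_x$, the vectors $d\Psi_t(v)$ lie in $K$ and have length $|v|$. Their base points tend to $\pi(x)$, where $d\pi$ is the identity on $K$. Hence
$$|d\pi(v)|=\lim_{t\to\infty}|d\pi(d\Psi_t v)|=|v| .$$
Finally, $d\phi|_K=0$ by Lemma 1.2. This proves 3). ∎

**2. Holonomy and curvature.** We use the standard language of Riemannian submersions [5]. A *basic field* is the horizontal lift of a vector field on $S$. In the situation of Theorem 1.1, the horizontal lift of a curve in $S$ has the same speed as the curve and stays in a level set of $\phi$, which is closed in $M$. So the lift exists along the whole curve. These lifts define diffeomorphisms between fibres, called *horizontal transports*.

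The metrics $g$ and $H$ together determine a third metric on each fibre,
$$\tilde g(U,U')=g(A^{-1}U,U').$$
It is this metric that the transports preserve.

**2.1. Theorem.** 1) *Under the hypotheses of Theorem 1.1, horizontal transports preserve $\phi$, $\xi$ and $\tilde g$. The differential of a transport at a point of $S$ is parallel translation in the normal bundle of $S$. In particular, the holonomy group of $\pi$ is isomorphic to the normal holonomy group of $S$.*

2) *Conversely, let $\pi:D\to S$ be any Riemannian submersion. Let $\phi$ be a smooth function whose restriction to each fibre has positive definite Hessian and satisfies (1), and define $\tilde g$ by these Hessians. If the local flows of basic fields preserve $\phi$, $\xi$ and $\tilde g$, then $H\ge0$, $\ker H$ is the horizontal distribution, and (1) holds on $D$ with the same $k$.*

**Proof.** In both cases a basic field $X$ satisfies $X\phi=0$ and $[X,\xi]=0$. In case 1), the second identity holds because $\Psi_t$ preserves $K$ and $\pi\circ\Psi_t=\pi$.

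Call a function on $T^*D$ *vertical* if it depends only on the base point and on the restriction of the covector to the fibre. In coordinates adapted to $\pi$, such a function does not involve the momenta of the coordinates of $S$. So the bracket of two vertical functions is vertical and is computed fibre by fibre.

Let $X_1,\dots,X_s$ be a local orthonormal frame of basic fields, and put $\rho_i(p)=p(X_i)$. Then
$$E=\tfrac12\sum_i\rho_i^2+E_V,$$
where the vertical function $E_V$ is the energy of the fibre metrics. The functions $\phi_0$ and $\phi_1$ are vertical and commute with every $\rho_i$. Hence $\phi_2=\{\phi_1,E_V\}$ is the fibre Hessian, evaluated on the vertical component. As a function of the covector, it is the quadratic form dual to $\tilde g$. Next,
$$\phi_3=\sum_i\rho_i\{\phi_2,\rho_i\}+\{\phi_2,E_V\}. \tag{4}$$
The last term is the third derivative of $\phi$ along geodesics of the fibre. The function $\{\phi_2,\rho_i\}$ is the derivative of $\phi_2$ under the lifted flow of $X_i$. It is vertical, since that flow maps fibres to fibres, and it vanishes identically exactly when the flow preserves $\tilde g$.

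Formula (4) now proves 2). In case 1), keep the vertical component fixed and let $\rho_i\to\infty$. Since $\phi_2$ does not change, (1) forces $\{\phi_2,\rho_i\}=0$. So transports are isometries for $\tilde g$.

A transport preserves $\xi$, so its differential at $b\in S$ intertwines the linearizations $A$ of $\xi$. This differential also preserves $\tilde g$, and hence it preserves $g=\tilde g(A\,\cdot,\cdot)$.

Let $J$ be a vertical vector carried by the flow of a basic field $X$ along a curve in $S$. Then $\nabla_XJ=\nabla_JX$, and $g(\nabla_JX,J)=\frac12X|J|^2=0$. The form $g(\nabla_UX,U')$ is symmetric in the vertical vectors $U,U'$, so it vanishes at the points of $S$. Thus $\nabla_XJ$ has no vertical part. It has no horizontal part either, since $S$ is totally geodesic. So $J$ is parallel. The last assertion of 1) follows because an isometry of a connected manifold is determined by its value and differential at one point. ∎

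**2.2. Corollary.** *Assume the hypotheses of Theorem 1.1, and let $R$ be the curvature tensor.*

1) *$R(\xi,v)v=0$ for all $v\in K$. If there is one point of $D$ at which no sectional curvature vanishes, then $H>0$ on all of $D$.*

2) *If the sectional curvature is nonpositive on $D$, then $K$ is parallel. Thus $D$ is locally the Riemannian product of $S$ and a fibre, and $\phi$ depends only on the second factor.*

**Proof.** Let $\gamma:\mathbb R\to D$ be a horizontal geodesic, and let $J$ be a vertical field along $\gamma$ obtained by horizontal transport. It is the variation field of a family of horizontal lifts of the geodesic $\pi\circ\gamma$, so it is a Jacobi field.

1) The field $\xi$ along $\gamma$ is of this kind. It is also parallel, since $A\dot\gamma=0$. Hence $R(\xi,\dot\gamma)\dot\gamma=0$. If $s\ge1$, there is thus a plane of zero curvature at every point of the dense set $D\setminus S$. By continuity there is one at every point of $D$.

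2) Let $J\ne0$, and choose $\delta>0$ such that $\Psi_t(\gamma(0))$ exists for $-\delta\le t\le0$. Transports commute with the flow and preserve $\tilde g$. Hence $J_t=d\Psi_t(J)$ is defined along all of $\gamma$, and $q(t)=\tilde g(J_t,J_t)$ does not depend on the point of $\gamma$. The Cauchy–Schwarz inequality gives $|J_t|^4\le g(AJ_t,J_t)\,q(t)$, so
$$\frac{\partial}{\partial t}|J_t|^{-2}=\frac{2g(AJ_t,J_t)}{|J_t|^4}\ge\frac2{q(t)} .$$
Integration over $[-\delta,0]$ shows that $|J|$ is bounded along $\gamma$.

In nonpositive curvature $(|J|^2)''\ge2|J'|^2$. A bounded convex function on $\mathbb R$ is constant, so $J'=0$. Therefore $V$ is parallel in horizontal directions. Also $J'=\nabla_JX$ for a basic field $X$ extending $\dot\gamma(0)$, so $K$ is parallel in vertical directions. ∎

**3. The central path of a convex program.** On a bounded domain the sublevel sets are compact, so a minimum always exists. The distribution $K$ is then determined by the domain alone.

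**3.1. Theorem.** *Let $D\ne M$ be a bounded convex domain carrying a $k$-self-concordant function $\phi$.*

1) *$K$ consists of the vectors whose geodesics stay in a compact subset of $D$ for all time. It is therefore the same for all self-concordant functions on $D$. Every smooth convex function on $D$ is constant on horizontal curves.*

2) *At every point, the nullity of $H$ is the largest $j$ for which $H_j(D;\mathbb Z_2)\neq0$.*

3) *The following are equivalent: $H>0$ at one point; $H>0$ everywhere; $D$ is contractible; $D$ contains no nonconstant closed geodesic.*

**Proof.** The function $\phi$ tends to infinity at the boundary and has compact sublevel sets. So Theorem 1.1 applies, and $S$ is compact. The description of $K$ follows from Lemma 1.2. A smooth convex function is bounded, hence constant, on each horizontal geodesic, so its differential vanishes on $K$.

By Lemma 1.5, $D$ is homotopy equivalent to the closed connected $s$-dimensional manifold $S$. This gives 2), and shows that each of the first three conditions in 3) is equivalent to $s=0$. A closed geodesic in $D$ is tangent to $K$. Conversely, if $s\ge1$, then $S$ contains a nonconstant closed geodesic, as does every closed Riemannian manifold of positive dimension (Lyusternik–Fet). ∎

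Consider now the program
$$\max f_0(x)\quad\text{subject to}\quad f_\alpha(x)\le0,\quad\alpha=1,\dots,m, \tag{P}$$
where $-f_0$ and the $f_\alpha$ are smooth convex functions on $M$. Suppose that $F^0=\{x: f_\alpha(x)<0\text{ for all }\alpha\}$ is nonempty, bounded and different from $M$. Suppose also that
$$\phi_\mu=-\frac{f_0}{\mu}-\sum_{\alpha=1}^m\ln(-f_\alpha)$$
is $k$-self-concordant on $F^0$ for every $\mu>0$.

Let $S_\mu$ be the set of *$\mu$-centers*, that is, of minimum points of $\phi_\mu$. Fix $\mu_0>0$, put $S=S_{\mu_0}$, and let $\pi:F^0\to S$ be the corresponding submersion.

**3.2. Theorem.** *Under these hypotheses:*

1) *The restriction of (P) to any fibre of $\pi$ is a convex program with the same supremum. Its barrier functions satisfy (1) with the same $k$ and have positive definite Hessians.*

2) *The Newton equation $\operatorname{Hess}\phi_\mu(N,\cdot)=-d\phi_\mu$ is solvable at every point of $F^0$. Its solution of least length is the Newton vector of the restricted program, and depends smoothly on the point.*

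3) *The fibre over $b\in S$ contains exactly one $\mu$-center $\Gamma(b,\mu)$. The map $\Gamma$ is smooth, $\Gamma(\cdot,\mu):S\to S_\mu$ is an isometry, and $\partial_\mu\Gamma$ is a parallel normal field along $S_\mu$. In particular,*
$$\Gamma^*g=g|_S+\ell(\mu)^2d\mu^2$$
*for a function $\ell\ge0$ of $\mu$ alone.*

4) *If the normal bundle of $S$ has no nonzero parallel section, then $S_\mu=S$ for all $\mu$, and every point of $S$ solves (P).*

**Proof.** By Theorem 3.1, all the functions $\phi_\mu$ have the same distribution $K$. They also have the same fibres, namely the leaves of $K^\perp$.

The functions $f_0$ and $f_\alpha$ are constant on horizontal curves. So their gradients are vertical, and their Hessians on a fibre are the restrictions of their Hessians on $M$. Every point of $F^0$ is joined to a given fibre by a horizontal curve, and $F^0$ is dense in the feasible set by convexity. With Theorem 1.1, this proves 1).

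The gradient of $\phi_\mu$ lies in the smooth bundle $V$, on which its Hessian operator $A$ is invertible. The solutions of the Newton equation are the vertical one plus arbitrary elements of $K$. This proves 2).

The restriction of $\phi_\mu$ to a fibre has a single critical point, which is nondegenerate and lies in $S_\mu$. So $\Gamma$ is well defined, and it is smooth by the implicit function theorem. Since $TS_\mu=K$, the bijection $\pi|_{S_\mu}$ is an isometry. Horizontal transports preserve all the $\phi_\mu$, so they carry the curves $\Gamma(b,\cdot)$ to one another. Theorem 2.1, applied to $\phi_\mu$, shows that $\partial_\mu\Gamma$ is parallel along $S_\mu$. This proves 3).

Differentiating $\operatorname{grad}\phi_\mu(\Gamma(b,\mu))=0$ in $\mu$ gives
$$A\,\partial_\mu\Gamma=-\mu^{-2}\operatorname{grad}f_0 .$$
Under the hypothesis of 4), $\partial_\mu\Gamma=0$ at $\mu_0$, so $df_0=0$ on $S$. By concavity, every point of $S$ maximizes $f_0$. It is then a critical point of every $\phi_\mu$. Since $S_\mu$ meets each fibre once, $S_\mu=S$. ∎

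**4. Examples and sharpness.**

**4.1. Example** (*every metric connection occurs*). Let $M$ be the total space of a Euclidean vector bundle of positive rank over a closed connected Riemannian manifold $S$. Choose a metric connection, and give $M$ the associated connection metric, which is complete. The projection is a Riemannian submersion with flat fibres, and its horizontal transports are linear isometries.

Let $|z|$ be the fibre norm. By part 2) of Theorem 2.1, the function $|z|^2$ is convex, and
$$\phi_\mu=\frac{|z|^2}{\mu}-\ln(1-|z|^2)$$
is $1$-self-concordant on the bounded totally convex set $D=\{|z|<1\}$. Its set of minimum points is the zero section, and $K$ is the horizontal distribution of the connection.

Suppose that the connection is not flat, as for the tangent bundle of the round $2$-sphere. Then $K$ is not integrable, so $D$ does not split along $K$ even locally.

Moreover, $D$ then carries *no* smooth convex function with closed sublevel sets satisfying the stronger condition of [6],
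$$|(\nabla_uH)(v,w)|\le C\,H(u,u)^{1/2}H(v,v)^{1/2}H(w,w)^{1/2},$$
for any constant $C$. Indeed, by Theorem 3.1 its Hessian would have the same kernel $K$. For a section $X$ of $K$ we would get $H(\nabla_uX,w)=-(\nabla_uH)(X,w)=0$. So $K$ would be parallel, and hence integrable.

The squared distance on hyperbolic space separates the two notions of self-concordance by the value of the best constant [6, §1.3]. Here they differ as to which bounded domains carry such a function at all.

**4.2. Example** (*a minimum is needed*). Let $\Sigma$ be a closed connected Riemannian manifold with energy $E_\Sigma$, and let $q\ge0$ be a first integral of its geodesic flow which is quadratic in the momenta. Choose a smooth positive nondecreasing function $c$ on $\mathbb R$ with $c(y)=1+y$ for $y\ge0$. The energy
$$E=\tfrac12p_y^2+E_\Sigma+c(y)\,q$$
defines a complete metric on $\mathbb R\times\Sigma$. Along its geodesics $q$ is constant and $\ddot y=-c'(y)q\le0$. So $-y$ is convex, and $D=\{y>0\}$ is totally convex.

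Take the logarithmic barrier $\phi=-\ln y$, and put $a=\dot y/y$ and $b=q/y\ge0$. Along geodesics,
$$\phi''=a^2+b,\qquad\phi'''=-(2a^3+3ab).$$
Since $(2a^3+3ab)^2\le4(a^2+b)^3$, the function $\phi$ is $1$-self-concordant. Its Hessian has rank $1+\operatorname{rank}q$.

For $\Sigma=S^2$, let $q$ be the square of an angular momentum. The rank is then $1$ over the two poles and $2$ elsewhere. For $\Sigma=S^3$, let $q=|p|^2-p(X)^2$, where $X$ is the unit Hopf field. The rank is then constant, but $V$ is the sum of $\mathbb R\partial_y$ and the contact distribution, and is not integrable. Thus, unlike its Euclidean model, Theorem 1.1 does not follow from the local inequality (1) alone.

**4.3. Example** (*the exponent $3/2$ is critical*). Let $j\ge1$ be an integer, and give $\mathbb R\times S^1$ the complete analytic metric $dy^2+\exp(y^{2j})\,d\theta^2$. Let $a,b$ be the components of the velocity $v$ of a geodesic in the orthonormal frame along $\partial_y,\partial_\theta$. Then $\dot a=jy^{2j-1}b^2$ and $a^2+b^2$ is constant. For $f=y^2$ this gives
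$$f''=2(a^2+jy^{2j}b^2),\qquad f'''=4j\,(1+j-jy^{2j})\,y^{2j-1}ab^2 .$$
Put $\varepsilon=1/j$. Since $|y|^{2j-1}b^2=|y^jb|^{2-\varepsilon}|b|^\varepsilon$, we have $|f'''|\le C|v|^\varepsilon(f'')^{(3-\varepsilon)/2}$ for $|y|\le1$.

On the bounded totally convex set $\{|y|<1\}$ take $\phi=-\ln(1-f)$. Then
$$\phi''=\frac{f''}{1-f}+\frac{f'^2}{(1-f)^2},\qquad
\phi'''=\frac{f'''}{1-f}+\frac{3f'f''}{(1-f)^2}+\frac{2f'^3}{(1-f)^3}.$$
The last two terms are estimated as in Example 4.2. For the first we use $0<1-f\le1$ and $(3-\varepsilon)/2\ge1$. We obtain
$$|(\nabla_vH)(v,v)|\le2H(v,v)^{3/2}+C|v|^\varepsilon H(v,v)^{(3-\varepsilon)/2}.$$

The function $\phi$ attains its minimum on the circle $y=0$. Its Hessian has rank $1$ there and rank $2$ elsewhere, and the limit map of its gradient flow is not a Riemannian submersion. Since $j$ is arbitrary, Theorem 1.1 fails if (1) is relaxed by an error term whose exponent is below $3/2$, however close to it.
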